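# Oscillating Losses Make Fixed-Step Gradient Descent Maximize the Margin at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent with a fixed step size approaches the maximum-margin separator at the rate $1/\log t$. Nacson et al. (2019) showed that no loss in a broad family of non-oscillating tails does better. We ask (a) whether this barrier applies to strictly monotone losses in general, and (b) what replaces it if not. We show that an arbitrarily small monotone perturbation of the logistic loss gives the rate $\sqrt{\log t/t}$ on almost every separable dataset. Perturbing a polynomially tailed loss, which need not reach the maximum margin at all, gives $\log^2 t/t$. These losses are Lipschitz but have unbounded curvature. On any compact family of datasets whose support vectors are positively correlated and form a basis, a loss as smooth as the logistic loss attains $1/(t\log t)$. This is optimal among smooth losses up to a factor of $\log^{\epsilon}t$.

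## 1 INTRODUCTION

When many predictors fit the training data, the optimization algorithm decides which one is learned. The best understood case is linear classification of separable data with the logistic loss. Here Soudry et al. (2018) proved that gradient descent (GD) with a fixed step size converges in direction to the $L_2$ maximum-margin separator, but only at the rate $1/\log t$.

Nacson et al. (2019) asked whether another loss would help. Writing $-\ell'(u)=e^{-f(u)}$, they found that super-polynomial tails lead to the maximum margin and polynomial tails need not. Among the tails they compared, the exponential tail was fastest. Soudry et al. (2018, Section 4.4) record the conjecture that it is fastest among all tails. The faster rates known today come from changing the algorithm, through growing step sizes, momentum, rescaling or a moving threshold.

The analysis of Nacson et al. assumes that the tail is eventually convex and does not oscillate. They introduce the latter as a technical condition, to exclude examples such as $f(u)=u+\sin u$. We study the losses that these conditions leave out, keeping the model and the algorithm unchanged.

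1. *Can a fixed loss give a polynomial rate on almost all datasets?* Yes. A single loss gives $O(\log^2t/t)$ in all dimensions and for all sample sizes.
2. *Do the values of the loss determine the limit or the rate?* No. A polynomial rate is attained arbitrarily close to the logistic loss, and arbitrarily close to losses that fail to maximize the margin.
3. *Can a smooth loss beat $1/\log t$ on an open set of datasets?* Yes. A tail of the form $f(u)=u+q(ce^u)$, with $q$ periodic, gives $O(1/(t\log t))$.
4. *Can a smooth loss do much better than that?* No. On an open subset of those datasets, the margin gaps have an infinite sum for every smooth loss.

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

We absorb the labels into the examples $x_1,\dots,x_N\in\mathbb R^d$ and assume that the data are strictly separable. Let $G_{ij}=x_i^\top x_j$ and $R=\max_i\|x_i\|$. The *margins* of $w$ are $u_i=x_i^\top w$, and $\mu(w)=\min_iu_i$.

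**Definition 1 (Strictly monotone loss).** A differentiable loss $\ell$ is strictly monotone if $\ell'<0$, both $\ell(u)$ and $\ell'(u)$ tend to $0$ as $u\to\infty$, and $\limsup_{u\to-\infty}\ell'(u)<0$.

Put $\varphi=-\ell'$. GD on $\sum_i\ell(x_i^\top w)$ with a fixed step size $\eta>0$ is
$$w(t+1)=w(t)+\eta\sum_{i=1}^N\varphi(u_i(t))\,x_i. \tag{1}$$
We call $\varphi(u_i(t))$ the *weight* of example $i$.

Let $\hat w=\arg\min\{\|w\|:\mu(w)\ge1\}$, let $\gamma=1/\|\hat w\|$ be the maximum margin, and let $S=\{i:x_i^\top\hat w=1\}$ index the support vectors. We decompose $w=g\hat w+\rho$ with $\rho\perp\hat w$. For $g>0$,
$$\operatorname{gap}(w):=\gamma-\frac{\mu(w)}{\|w\|}\le R\left\|\frac{w}{\|w\|}-\frac{\hat w}{\|\hat w\|}\right\|\le2R\gamma\frac{\|\rho\|}{g}. \tag{2}$$
All our upper bounds come from (2), so they hold for both the margin and the direction.

**Definition 2 (Generic data).** A dataset is *nondegenerate* if $\hat w=\sum_{i\in S}\alpha_ix_i$ with all $\alpha_i>0$. It is *generic* if, in addition, for each nonempty $B\subseteq\{1,\dots,N\}$ the $N$ numbers $\sum_{i\in B}G_{ij}$, $j=1,\dots,N$, are nonzero and distinct.

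Almost all separable datasets are nondegenerate (Soudry et al., 2018, Lemma 12). The other conditions exclude the zero sets of finitely many nonzero polynomials. Hence almost all separable datasets are generic.

**Fixed step sizes.** For logistic and exponential losses, $g(t)=\log t+O(1)$ and $\rho(t)=O(1)$ on almost all datasets (Soudry et al., 2018). For the exponential loss, Wang et al. (2024) show under mild conditions that the directional error is $\Theta(1/\log t)$. For the tails of Nacson et al. (2019), $g$ asymptotically follows $\dot g\asymp e^{-f(g)}$. Under their regularity and convergence assumptions, $1/\log t$ is the optimal rate among tails with $f'/f=O(1/u)$. Ji et al. (2020) show that for convex losses GD and the regularization path have the same limit direction whenever either limit exists. For polynomial tails this direction can have a poor margin.

**Other algorithms.** Normalized GD attains $O(\log t/\sqrt t)$ (Nacson et al., 2019), later improved to $O(1/t)$ (Ji and Telgarsky, 2021). Momentum gives $\tilde O(1/t^2)$ (Ji et al., 2021). Rescaling the iterates gives an exponential rate when the support vectors span the data (Wang et al., 2024). None of these methods has the form (1).

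## 3 MAIN RESULTS

Asymptotic notation refers to $t\to\infty$ with the data, the initialization, the step size and the loss held fixed.

### 3.1 Polynomial rates on almost all datasets

We start from an ordinary loss and perturb it.

**Assumption 1.** $\ell_0$ is a $C^\infty$, convex, Lipschitz, strictly monotone loss, and $-\ell_0'=e^{-f}$ with $f(u)\ge(1+b)\log u$ for some $b\in(0,1]$ and all large $u$.

This covers the logistic loss and smooth convex Lipschitz losses with tail $u^{-p}$, for any $p>0$.

**Theorem 1.** *Let $\ell_0$ satisfy Assumption 1, and let $\varepsilon:\mathbb R\to(0,\infty)$ be nonincreasing. There is a random loss $\ell$ with the following properties.*

1. *Every realization is $C^\infty$, Lipschitz and strictly monotone, and satisfies $|\ell(u)-\ell_0(u)|\le\varepsilon(u)$ for all $u$.*
2. *For every generic dataset, every $w(0)$ and every $\eta>0$, with probability one the iterates (1) satisfy*
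$$\rho(t)=O(1)\qquad\text{and}\qquad g(t)\,f(g(t))\log g(t)=\Omega(t). \tag{3}$$

*Consequently, there is one deterministic loss as in item 1 for which (3) holds for all $N$ and $d$ and almost all separable datasets, initializations and step sizes. It can be chosen to work also for $w(0)=0$ and almost all datasets and step sizes.*

The proof is in Appendix C. The tolerance $\varepsilon$ may decay as fast as we like, so we can arrange that $\ell(u)/\ell_0(u)\to1$.

**Corollary 1.** *In Theorem 1,*
$$\operatorname{gap}(w(t))=\begin{cases}O\big(\sqrt{\log t/t}\big)&\text{if }\ell_0\text{ is the logistic loss},\\[2pt]O\big(\log^2t/t\big)&\text{if }\ell_0(u)=u^{-p}\text{ for large }u.\end{cases}$$

*Proof.* The loss is Lipschitz, so $g(t)=O(t)$. Substitute $f(g)=O(g)$ or $f(g)=O(\log g)$ in (3), and apply (2). ∎

**Remark 1.** In effect, the perturbation replaces the growth law $\dot g\asymp e^{-f(g)}$ by $\dot g\gtrsim1/(f(g)\log g)$, and keeps $\rho$ bounded. Heavier tails therefore get the better guarantee. The second rate is within a logarithmic factor of the rate of normalized GD.

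### 3.2 Faster rates using smooth losses

In Theorem 1, $\ell''$ is unbounded and $\ell'$ is not close to $\ell_0'$. On an open class of datasets, neither feature is needed.

**Definition 3 (Acute data).** A nondegenerate dataset is *acute* if its support vectors form a basis of $\mathbb R^d$ and $G_{ij}>0$ for all $i,j\in S$.

For $N\ge d\ge2$, acute datasets form a nonempty open set, on which $S$ is locally constant. Nothing is assumed about the correlations of the other examples.

**Theorem 2.** *Fix $N\ge d\ge2$ and a compact set $\mathcal K$ of triples (acute dataset, initialization, positive step size). There is a $C^\infty$ strictly monotone loss with $|\ell''|\le1/4$ and*
$$-\ell'(u)=c_0\exp\big(-u-q(e^{u-U})\big)\qquad\text{for }u\ge U,$$
*where $c_0,U>0$ and $q$ is smooth and periodic, such that for every triple in $\mathcal K$,*
$$g(t)=\log t+O(1),\qquad\|\rho(t)\|=O\!\left(\frac1t\right),\qquad\operatorname{gap}(w(t))=O\!\left(\frac1{t\log t}\right).$$

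The proof is in Appendix D.

**Remark 2.** Like the logistic loss, this loss has $|\ell''|\le1/4$ and $-\ell'(u)=\Theta(e^{-u})$. The norm of the iterates also grows at the same speed. The gain of a factor $t$ comes entirely from the residual.

### 3.3 A lower bound for smooth losses

**Theorem 3.** *Let $\ell$ be strictly monotone with $\ell'$ Lipschitz. Consider a generic dataset whose support vectors span $\mathbb R^d$, where $d\ge2$. Suppose that either*

- *(a) every example is a support vector, or*
- *(b) $\sup_{u'\ge\theta u}\varphi(u')/\varphi(u)\to0$ as $u\to\infty$, for every $\theta>1$.*

*Then $\sum_t\operatorname{gap}(w(t))=\infty$ for every initialization and every step size.*

The proof is in Appendix E. Case (a) includes every generic acute dataset with $N=d$. On those datasets a smooth loss can attain $O(1/(t\log t))$, and none attains $O(1/(t\log^{1+\epsilon}t))$ for any $\epsilon>0$. Case (b) includes the loss of Theorem 2.

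## 4 DISCUSSION

The rate $1/\log t$ is not forced by a fixed step size, by monotonicity of the loss, or by the size of its tail. The optimality of the exponential tail cannot be extended to all strictly monotone losses on almost all datasets, even if smoothness is required.

The two constructions work for different reasons. In Theorem 1, the example with the smallest margin steers itself onto a narrow spike of $\varphi$, while its motion keeps the other examples from settling on theirs. In Theorem 2, $\varphi$ is a sawtooth. Its descents pull the support margins together. Positive correlation then carries them across each short ascent before they can drift apart.

Theorem 1 is an existence result, and we do not propose its losses for practical use. It relies on exact arithmetic, does not bound the initial transient, and says nothing about non-generic data such as orthogonal examples. The loss in Theorem 2 depends on $\mathcal K$.

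Two questions remain open. Can one loss with bounded curvature beat $1/\log t$ on almost all datasets? Can a loss with unbounded curvature beat the exponent in $1/t$?

# Appendix

## A Additional Related Work

The closest fixed-step result is due to Lizama (2020), who obtains an $O(1/t)$ margin rate with a hinge loss. Its threshold is raised whenever all examples have passed it. The threshold is shared state, so that objective is not a sum of fixed per-example losses.

Our proof of Theorem 1 makes GD imitate the MinOver algorithm of Krauth and Mézard (1987), which repeatedly adds the example of smallest margin. Its $O(1/t)$ rate is due to Martinetz (2004). Lemma 2 is a version of that result with variable steps and errors. A different link between GD and perceptrons arises as $\eta\to\infty$ (Tyurin, 2024).

Kong and Tao (2020) showed that fine structure in an objective can act on GD as noise. Appendix C.3 uses this idea in the form of an exact coupling. The mechanism of Theorem 2 resembles the synchronization of pulse-coupled oscillators (Mirollo and Strogatz, 1990).

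## B Preliminaries and Auxiliary Lemmas

Since $\hat w=\sum_{i\in S}\alpha_ix_i$ with $\alpha_i\ge0$, we have $\sum_{i\in S}\alpha_ix_i^\top\rho=0$. Hence $\min_{i\in S}x_i^\top\rho\le0$ and $\mu\le g$.

Let $Q$ project onto the span of the support vectors. For nondegenerate data, $\min_{i\in S}x_i^\top\rho=0$ forces $Q\rho=0$. By compactness, there is $\kappa\in(0,R]$ such that
$$\min_{i\in S}x_i^\top\rho\le-\kappa\|Q\rho\|\qquad\text{for all }\rho\perp\hat w. \tag{4}$$
Also, adding $\sum_i\lambda_ix_i$ to $w$, with $\lambda_i\ge0$ and $\Lambda=\sum_i\lambda_i$, increases $g$ by
$$\Delta g\in[\gamma^2\Lambda,\ \gamma R\Lambda]. \tag{5}$$

The first lemma replaces the descent lemma, which is unavailable for our losses.

**Lemma 1.** *Let $m,A:\mathbb R\to(0,\infty)$ be nonincreasing, with $A$ bounded and $A(u)\to0$ as $u\to\infty$. For all $\Gamma,V\ge1$ there is $T(\Gamma,V)$ with the following property. Suppose that $N,R,1/\gamma,\eta,1/\eta,\|w(0)\|\le\Gamma$ and*
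$$w(t+1)=w(t)+\eta\sum_i\varphi_i(t)x_i,\qquad m(u_i(t))\le\varphi_i(t)\le A(u_i(t)).$$
*Then $\mu(w(t))\ge V$ for all $t\ge T(\Gamma,V)$.*

*Proof.* Constants $C$ depend only on $\Gamma,m,A$. All steps have length at most $C$.

**Step 1: the margins are bounded below.** Let $\Pi$ project onto the cone $\{\mu\ge0\}$, and put $D=\|w-\Pi w\|$. If $D>0$, then $\mu\le-\gamma D$, because $w+|\mu|\hat w$ lies in the cone. Moreover $x_i^\top(w-\Pi w)\le\min(u_i,RD)$. The next distance $D'$ therefore satisfies
$$D'^2\le D^2-2\eta\,m(0)\gamma D+2\eta N\sup_{u\ge0}A(u)\min(u,RD)+C.$$
The supremum is $o(D)$ as $D\to\infty$. So $D'\le D$ when $D$ is large, and $D'\le D+C$ always. Thus $D$ stays bounded and $\mu\ge-RD\ge-C$.

**Step 2: a potential.** For a nonempty set $B$ of examples, let $z_B^0$ be the point of least norm in their convex hull. Then $x_i^\top z_B^0\ge\gamma^2$ for $i\in B$. Put
$$z_B=z_B^0+\vartheta\sum_{i\in B}x_i,\qquad\vartheta=\frac{\gamma^2}{2NR^2}.$$
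Then $x_i^\top z_B\ge\gamma^2/2$ for $i\in B$, and $z_B$ is a combination of these examples with coefficients in $[\vartheta,2]$. With $M_B=\max(0,\max_{i\in B}u_i)$, Step 1 gives
$$\vartheta M_B-C\le z_B^\top w\le CM_B. \tag{6}$$
Let $C_0$ bound the one-step change of every $z_B^\top w$. Define
$$\Phi(t)=\min_B\big(z_B^\top w(t)-c_{|B|}\big),$$
where $c_1=2V+C_0$ and $c_2<\dots<c_N$ are chosen below.

Suppose that $\Phi(t)\le0$. Let $B$ attain $\Phi(t+1)$, and put $k=|B|$. At time $t$,
$$z_B^\top w-c_k\le\Phi(t)+2C_0\le2C_0.$$
By (6), the margins in $B$ are at most some $V_k$ determined by $c_k$. For $j\notin B$,
$$z_{B\cup\{j\}}^\top w\ge c_{k+1}+\Phi(t)\ge c_{k+1}-c_k-C.$$
Choose $c_{k+1}$ large enough that (6) forces $M_{B\cup\{j\}}>V_k$, so that $u_j=M_{B\cup\{j\}}$. Enlarge it further so that $NR\|z_B\|A(u_j)\le\gamma^2m(V_k)/4$. Then
$$\Phi(t+1)-\Phi(t)\ge z_B^\top\big(w(t+1)-w(t)\big)\ge\eta\gamma^2m(V_k)/4.$$
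Hence $\Phi$ becomes positive within a bounded time, and stays at least $-C_0$ afterwards. Taking $B=\{i\}$ gives $(1+\vartheta)u_i\ge2V$, so $u_i\ge V$. ∎

**Lemma 2 (MinOver with errors).** *On nondegenerate data, consider a finite or infinite sequence $w_{s+1}=w_s+\lambda_sx_{i_s}+e_s$. Suppose that $i_s$ attains $\mu(w_s)$, $0<\lambda_s\le1$ and $\|e_s\|\le\gamma\lambda_s/4$. Put $\Lambda_s=\sum_{j<s}\lambda_j$.*

1. *$\mu(w_s)\ge\mu(w_0)+\gamma^2\Lambda_s/4-C$, where $C$ depends only on the data.*
2. *If $\sum_s\lambda_s=\infty$ and $\sum_s\|e_s\|<\infty$, the residuals $\rho_s$ are bounded.*

*Proof.* Fix $s$ and put $V=\mu(w_0)+\gamma^2\Lambda_s/4$. Let $D_j$ be the distance from $w_j$ to $\{\mu\ge V\}$. Adding a multiple of $\hat w$ shows that $\gamma D_j\le(V-\mu(w_j))_+$.

If $D_j\ge R^2/\gamma$, comparison with the projection of $w_j$ gives
$$D_{j+1}\le\big(D_j^2-2\lambda_j\gamma D_j+\lambda_j^2R^2\big)^{1/2}+\|e_j\|\le D_j-\gamma\lambda_j/4.$$
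Otherwise $D_{j+1}\le R^2/\gamma+2R$. Since $D_0\le\gamma\Lambda_s/4$, we get $D_s\le R^2/\gamma+2R$. Item 1 follows from $\mu(w_s)\ge V-RD_s$.

For item 2, item 1 gives $g_s=\Omega(\Lambda_s)$. Once $g_s>0$,
$$x_{i_s}^\top\rho_s\le\min_{i\in S}x_i^\top\rho_s-g_s(x_{i_s}^\top\hat w-1)\le0. \tag{7}$$
Thus $\|\rho_{s+1}\|\le(\|\rho_s\|^2+\lambda_sR^2)^{1/2}+\|e_s\|$. By induction, $\|\rho_s\|\le R\sqrt{\Lambda_s}+O(1)=o(g_s)$.

By (7), eventually $i_s\in S$. From then on, $(I-Q)\rho_s$ changes only through the summable errors. Also $x_{i_s}^\top Q\rho_s\le-\kappa\|Q\rho_s\|$ by (4) and (7), so
$$\|Q\rho_{s+1}\|\le\max\{\|Q\rho_s\|,\ R^2/\kappa+R\}+\|e_s\|.$$
Both components are therefore bounded. ∎

## C Proof of Theorem 1

We first construct a weight function $\psi$ whose local averages match $\varphi_0=e^{-f}$. Next we prove (3) for an iteration that uses $\psi$ with multiplicative noise. Finally we build that noise into a fixed $C^\infty$ loss.

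### C.1 The weight function

Take an integer $n_0\ge3$ beyond which $f(u)\ge(1+b)\log u$. For $u\ge n_0$, put
$$a(u)=(\log u)^{-1/2},\qquad\bar p(u)=\sqrt{f(u)}\,e^{-f(u)}.$$
Both functions are nonincreasing, with $a<1$ and $\bar p<1/2$. Choose positive numbers $\omega_n$, $n\ge n_0$, such that
$$\omega_{n_0}\le\tfrac14,\qquad\omega_{n+1}\le\omega_n^4,\qquad\omega_n\le\varepsilon(n+1)/14.$$

Set $\psi=\varphi_0$ on $(-\infty,n_0)$. Each $[n,n+1)$ with $n\ge n_0$ is divided into half-open intervals as follows.

- **Gate $n$** is $[n,n+\omega_n)$. On it, $\psi=a(n)$.
- **Blocks.** The rest is cut into finitely many blocks of length at most $\omega_{n+3}$, on each of which $\varphi_0$ varies by at most $\omega_n$. Number all blocks from left to right. If block $k$ starts at $v_k$, put $a_k=a(v_k)$ and $p_k=\varphi_0(v_k)/a_k\le\bar p(v_k)$.
- **Teeth.** Block $k$ is cut into teeth of equal length $h_k$, chosen successively so that
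$$h_{k+1}\le a_k^2p_kh_k. \tag{8}$$

For $u$ in block $k$, let $\xi\in(0,h_k]$ be its distance to the right end of its tooth. Define
$$\psi(u)=\begin{cases}a_k,&\xi\le p_kh_k\quad\text{(the \emph{spike})},\\a_k2^{\lceil\log_2\xi\rceil},&\xi>p_kh_k.\end{cases}$$
Off the spike, $a_k\xi\le\psi\le2a_k\xi$. The function $\psi$ is positive and bounded, and tends to $0$. On $[n_0,\infty)$ it is a step function with locally finitely many jumps.

The mean of $\psi$ over a tooth of block $k$ lies in $[\varphi_0(v_k),\varphi_0(v_k)+2h_k]$. Allowing for the gate and two incomplete teeth, we obtain
$$\Big|\int_I(\psi-\varphi_0)\Big|\le6\omega_n\qquad\text{for every interval }I\subseteq[n,n+1). \tag{9}$$

### C.2 The noisy iteration

Let the $\zeta_{t,i}$ be independent and uniform on $[\frac12,\frac32]$, and consider
$$w(t+1)=w(t)+\eta\sum_i\zeta_{t,i}\,\psi(u_i(t))\,x_i. \tag{10}$$

**Lemma 3.** *For every generic dataset, every $w(0)$ and every $\eta>0$, iteration (10) satisfies (3) almost surely.*

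*Proof.* Constants $c,C>0$ may depend on the data, $\eta$ and $\psi$. Lemma 1 applies with
$$m(u)=\tfrac12\min\Big\{\varphi_0(u),\ \inf_{v\le u}\psi(v)\Big\},\qquad A(u)=\tfrac32\sup_{v\ge u-1}\psi(v). \tag{11}$$
So $\mu(w(t))\to\infty$. When $\mu$ is large, each margin moves by less than $1/8$ per step. We use two observations.

**(O1)** Condition on the past and on all current multipliers except $\zeta_{t,i}$. By genericity, each next margin, and each difference of two next margins, is uniform on an interval of length at least $c\psi(u_i(t))$.

**(O2)** Suppose that every tooth meeting an interval $I$ has length at most $|I|$ and belongs to a block with $v_k\ge v$. These teeth have total length at most $3|I|$. So spikes occupy at most a fraction $3\bar p(v)$ of $I$.

Call $w$ *ready* if $\mu\ge n_0$, no margin lies on a spike, and the margins are at distance at least $\omega_{\lfloor\mu\rfloor+2}$ from each other and from all gates.

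**Step 1: a large weight produces a ready state.** Let $n$ be large. Suppose that $\mu(w(t))\ge n-\frac12$ and that $H=\psi(u_i(t))\ge\omega_n^2$ for some $i$. Conditionally on the past,
$$\begin{aligned}\Pr\big(w(t+1)\text{ is not ready and has no margin in gate }n\big)&\le C\big(\bar p(n-1)+\omega_n^2\big),\\\Pr\big(w(t+1)\text{ has a margin in gate }n\big)&\le C\omega_n/H.\end{aligned} \tag{12}$$
Indeed, all next margins exceed $n-\frac58$. The teeth there have length at most $\omega_{n+2}\le cH$, so (O1) and (O2) bound the probability of hitting a spike. The required separation, and the width of every later gate, are at most $\omega_{n+1}\le\omega_n^2H$. The remaining events are therefore bounded by (O1).

**Step 2: ready states are reached.** For large $n$, let $t^*$ be the first time at which $\mu\ge n-\frac14$ and $\max_i\psi(u_i)\ge\omega_n^2$.

This time is finite. To see this, let $t$ be the first time at which $\mu\ge n$. Steps are bounded, so $\mu$ is already large at time $t-1$, and hence at least $n-\frac18$. If $t-1$ does not qualify as $t^*$, then
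$$n\le\mu(w(t))<n+C\omega_n^2<n+\omega_n.$$
The smallest margin then lies in gate $n$, so $t$ qualifies.

Apply (12) at $t^*$. If a margin lands in gate $n$, apply it again with $H=a(n)$. With probability tending to $1$ as $n\to\infty$, the iteration reaches a ready state with $\mu\ge n-1$.

**Step 3: one MinOver update.** Start from a ready state with $\mu$ large, and put $n=\lfloor\mu\rfloor$. Let $u_i$ be the smallest margin, and let $k$ be its block. A *stage* lasts until example $i$ has taken one step from a spike. The stage *fails* if another margin hits a spike along the way, or if its final state is not ready.

Suppose that no failure has occurred and that $u_i$ is still off the spike, at distance $\xi$ from the end of its tooth. As long as the other margins lie to the right of block $k$ and outside the gates, (8) gives
$$\psi(u_j)\le2h_{k+1}\le2a_k\psi(u_i)\qquad(j\ne i).$$
So $u_i$ advances by
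$$\eta\psi(u_i)\big(\zeta_{t,i}G_{ii}+O(a_k)\big)\in[ca_k\xi,\ Ca_k\xi]\subset(0,\xi).$$
It therefore stays in its tooth. Each step of $w$ is at most $C$ times the advance of $u_i$, so $w$ moves by at most $Ch_k\le C\omega_{n+3}$ in total. Both this distance and the block length are $o(\omega_{n+2})$. By induction, the other margins do stay to the right of block $k$ and outside the gates.

The distance $\xi$ decreases geometrically, and $\log(1/p_k)\le f(v_k)$. So the stage takes at most $Cf(v_k)/a_k$ steps. If it succeeds, its total effect is
$$w\mapsto w+\lambda x_i+e,\qquad\tfrac12\eta a_k\le\lambda\le\tfrac32\eta a_k,\qquad\|e\|\le Ch_k. \tag{13}$$

At each step before the last, (O1) makes every other margin uniform on an interval to the right of block $k$. Its length is at least $ca_kp_kh_k\ge h_{k+1}$. By (O2), that margin hits a spike with probability at most $3\bar p(v_k)$. For the last step we use (12) with $H=a_k$. The failure probability is thus at most
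$$C\Big(\frac{f(v_k)}{a_k}\bar p(v_k)+\bar p(n-1)+\frac{\omega_n}{a_k}\Big)\le C\mu^{-1-b/2}. \tag{14}$$
Here we used $1/a_k\le\sqrt{f(v_k)}$, the eventual monotonicity of $x^2e^{-x}$, and Assumption 1.

**Step 4: all stages succeed with high probability.** Run consecutive stages from a ready state whose smallest margin $\mu_0$ is large, and stop at the first failure. Let $\mu_s$ be the smallest margin at the start of stage $s$. By induction, the updates (13) satisfy the hypotheses of Lemma 2, and
$$\mu_s\ge\mu_0-C+c\Lambda_s.$$
Also $1\ge\lambda_s\ge ca(\mu_s)\ge c\mu_s^{-b/4}$. Summing over the successful stages gives
$$\sum_s\mu_s^{-1-b/2}\le C\sum_s\lambda_s(\mu_0-C+c\Lambda_s)^{-1-b/4}\le C\mu_0^{-b/4}. \tag{15}$$
A final unsuccessful stage adds at most $C\mu_0^{-1-b/2}$ to the left side. These bounds hold on every sample path. By (14), the probability that any stage fails is at most $C\mu_0^{-b/4}$.

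Suppose that none fails. By (15), $\mu_s\to\infty$, which forces $\sum_s\lambda_s=\infty$. Since $\|e_s\|\le C\mu_s^{-2}$, the errors are summable. Lemma 2 now bounds $\rho$ at the ends of stages, and Step 3 bounds it within stages.

Finally, write $g=g(t)$. The coordinate $g(\cdot)$ is increasing by (5), so every stage begun by time $t$ has $\mu_s\le g$. Each such stage takes at most $Cf(g)/a(g)$ steps. Each completed one raises $g(\cdot)$ by at least $ca(g)$. Therefore
$$t\le O(1)+Cgf(g)/a(g)^2=O\big(gf(g)\log g\big).$$
This is (3). By Step 2 and the strong Markov property, it holds with probability arbitrarily close to one, and hence almost surely. ∎

### C.3 Building the noise into the loss

**Choice of scales.** Use Lemma 1 with the bounds (11). Let $L(t)$ be the largest integer $1\le\Gamma\le t$ with $T(\Gamma,\Gamma)\le t$, or $0$ if there is none. Then $L(t)\to\infty$. For each dataset, initialization and step size there is a deterministic $t_0$ such that
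$$n_0+2\le L(t)\le u_i(t)\le t^2\qquad\text{for all }i\text{ and all }t\ge t_0, \tag{16}$$
whatever weights between $m$ and $A$ are used.

Let $d_t$ be the number of jumps of $\psi$ below $t^2+1$, and put
$$\sigma_t=2^{-t}m(t^2)/(1+d_t).$$
Cut each $[n,n+1)$, $n\ge n_0$, into equal *cells* of length $\tau_n\le1/4$. Require $\tau_n\le\sigma_t$ for the finitely many $t$ with $L(t)\le n+2$. Then every cell that meets $[L(t)-1,\infty)$ has length at most $\sigma_t$.

**The loss.** For each cell $J$, independently draw $\zeta_J$ uniformly from $[\frac12,\frac32]$ and $z_J$ uniformly from the left half of $J$. Put $y_J=\zeta_J\psi(\inf J)$, and write $J^-$ and $J^+$ for the neighbouring cells.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u\in J$, set
$$\varphi(u)=y_{J^-}+(y_J-y_{J^-})\,\chi\big((u-z_J)/|J|^2\big).$$
Below $n_0$ set $\varphi=\varphi_0$, and in the first cell use $\varphi_0(u)$ in place of $y_{J^-}$. We call $[z_J,z_J+|J|^2]$ the *seam* of $J$. Every realization of $\varphi$ is $C^\infty$ and lies between $m$ and $A$.

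**Coupling with the noisy iteration.** Fix a generic dataset, $w(0)$ and $\eta$, and run (1). Evaluating $\varphi$ in $J$ reveals only $\zeta_J$, $\zeta_{J^-}$ and $z_J$. Given everything revealed before time $t$, the other variables remain independent with their original laws.

Call a margin at time $t\ge t_0$ *new* if it is farther than $4\sigma_t$ from all margins at earlier times. Call $t$ *clean* if all its margins are new, and they are farther than $4\sigma_t$ from each other and from the jumps of $\psi$.

**(i) New margins occur infinitely often.** Otherwise the largest margin seen so far would eventually grow by at most $4\sigma_t$ at time $t$. It would then be bounded, contradicting (16).

**(ii) If some margin at time $t$ is new, then $t+1$ is clean with conditional probability at least $1-Ct2^{-t}$.** Let the new margin lie in $J$. The variables of $J^-$, $J$ and $J^+$ are unrevealed. Except with probability $C\sigma_t$, no current margin lies on the seam of one of these cells.

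On that event, the weight of the new margin is determined by a single multiplier $\zeta\in\{\zeta_{J^-},\zeta_J\}$. Conditionally on all other variables,
$$w(t+1)=\text{const}+\eta\,\zeta\,\psi_*\sum_{i\in B}x_i,$$
where $B\ne\emptyset$ and $\psi_*\ge m(t^2)$. By genericity, every next margin and every difference of two next margins has density at most $C/m(t^2)$. Each must avoid at most $N(t+1)+d_{t+1}$ intervals of length $8\sigma_{t+1}$. This proves the claim.

**(iii) At a clean time, a step of (1) is a step of (10), except with conditional probability $C\sigma_t$.** Except with that probability, no margin lies on a seam. This event depends only on the $z_J$. On it, the ratios $\varphi(u_i(t))/\psi(u_i(t))$ are $N$ distinct unrevealed multipliers. They are therefore independent and uniform on $[\frac12,\frac32]$.

Now take $t_1\ge t_0$, and let $t^*\ge t_1$ be the first time with a new margin. Start (10) from $w(t^*+1)$, and supply it with the multipliers from (iii). At the first time that is not clean or has a margin on a seam, switch to independent multipliers.

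By (ii) and (iii), the two trajectories agree forever with probability at least $1-C\sum_{t\ge t_1}t2^{-t}$. Apply Lemma 3 and let $t_1\to\infty$. It follows that (1) satisfies (3) almost surely.

**Closeness to $\ell_0$.** Consider the cells in $[n,n+1)$. Apart from a bounded number of them next to jumps of $\psi$ or to $n$, the variables $\int_J(\varphi-\psi)$ are centred and of size $O(\tau_n)$. Those of non-adjacent cells are independent.

By Chebyshev's inequality, $\int_I(\varphi-\psi)\to0$ in probability as $\tau_n\to0$, for each interval $I\subseteq[n,n+1)$. The integrand is bounded, so a finite net of endpoints gives the same convergence for the supremum over $I$. We may therefore choose the $\tau_n$ so small that, with probability at least $1/2$, this supremum is at most $\omega_n$ for every $n$.

Condition on that event, which preserves all almost sure statements, and define $\ell(u)=\int_u^\infty\varphi$. With $n=\max(\lfloor u\rfloor,n_0)$, (9) gives
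$$|\ell(u)-\ell_0(u)|\le7\sum_{j\ge n}\omega_j\le14\omega_n\le\varepsilon(u).$$
Since $m\le\varphi\le A$, the loss is Lipschitz and strictly monotone. This proves items 1 and 2.

The deterministic statement follows from Fubini's theorem. We apply it for each $N$ and $d$, both with $w(0)$ free and with $w(0)=0$, and intersect the countably many events of probability one. ∎

## D Proof of Theorem 2

Constants $c,C,C_1,C_2,C_3$ depend only on $\mathcal K$. After fixing them, we choose $K\ge4$ large, and then $U$ large. On $\mathcal K$ we have $Q=I$. By compactness, $\kappa$ in (4) is uniform, $G_{ij}\ge c$ for $i,j\in S$, and $x_j^\top\hat w\ge\theta>1$ for $j\notin S$.

### D.1 The loss

Let $q$ be smooth and $1$-periodic, with $-1\le q\le K$ and $q(s)=Ks$ on a neighbourhood of $[0,1-1/K]$. Let $-\ell'=e^{-F}$ and $\ell(\infty)=0$, where $F$ is smooth and
$$\begin{aligned}&F(u)=\log(1+e^u)&&\text{for }u\le K,\\&\tfrac12\le F'\le K+1&&\text{on }[K,K+1],\\&K\le F'\le K+1&&\text{on }[K+1,U],\\&F(u)=F(U)+u-U+q(e^{u-U})&&\text{for }u\ge U.\end{aligned}$$
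Then
$$\max(0,u-2)\le F(u)\le(K+1)(u_++2), \tag{17}$$
$$F(u')-F(u)\ge u'-u-(K+1)\qquad\text{for }u'\ge u\ge K+1. \tag{18}$$

We have $|\ell''|=|F'|e^{-F}$. This is at most $1/4$ on $(-\infty,K]$, at most $(K+1)e^{-K}$ on $[K,U]$, and at most $e^{2-U}(1+\max|q'|)$ beyond $U$. Hence $|\ell''|\le1/4$ for large $U$.

Define *ramp* $k$ as $[U+\log k,\ U+\log(k+1-1/K)]$, except that ramp $1$ extends left to $K+1$. Put
$$\delta_k=\frac1{Kk},\qquad M_k=U+\log\big(k+\tfrac12\big).$$
On ramp $k$ we have $F'\ge1/\delta_k$. The point $M_k$ is at distance at least $K\delta_k/8$ from both ends of this ramp. Ramps $k-1$ and $k$ are at most $2\delta_k$ apart.

### D.2 One-step estimates

Write $r=\|\rho\|$, let $r'$ be its next value, and put $\Lambda=\eta\sum_i\varphi(u_i)$. The support margins lie within $Rr$ of $g$. Call a step *$k$-small* if $\Lambda$, $\Delta g$ and $|r'-r|$ are at most $\delta_k$. By (5), every step satisfies
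$$r'\le r+C\Delta g. \tag{19}$$

The bounds (17) do not involve $U$. By Lemma 1, for any threshold depending on $K$ there is a time $T$, independent of $U$, after which all margins exceed that threshold. So does $g$, since $g\ge\mu$. Take the threshold larger than $K+1$, and large enough that all later steps are $1$-small and the following lemma holds.

**Lemma 4.** *There is $C_1\ge1$ such that the following statements hold after time $T$.*

1. *If all support margins lie on ramp $k$ and the step is $k$-small, then $r'\le\max\{r-c\Delta g,\ 2C_1\delta_k\}$.*
2. *If $r\le1$, every support margin increases by at least $c\Delta g$.*

*Proof.* Let $u_*\le g-\kappa r$ be the smallest support margin.

Item 1 is immediate if $r<C_1\delta_k$. Otherwise, consider an example $j$ with $x_j^\top\rho>-\kappa r/2$.

- If $j\in S$, then $u_j-u_*\ge\kappa r/2$, so $\varphi(u_j)/\varphi(u_*)\le e^{-\kappa C_1/2}$.
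- If $j\notin S$, then $u_j-u_*\ge(\theta-1)g$, so (18) gives $\varphi(u_j)/\varphi(u_*)\le e^{K+1-(\theta-1)g}$.

Choose $C_1\ge4R^2/\kappa$, and then the threshold, so that these examples carry at most a fraction $\kappa/(8R)$ of $\Lambda$. Then $\rho^\top\Delta w\le-\kappa\Lambda r/4$, and
$$r'^2\le r^2-\kappa\Lambda r/2+R^2\Lambda^2\le r^2-\kappa\Lambda r/4.$$
Thus $r'\le r-\kappa\Lambda/8\le r-c\Delta g$.

For item 2, each $j\notin S$ has $u_j-u_*\ge(\theta-1)g-R$. By (18), a large threshold makes these examples carry an arbitrarily small fraction of $\Lambda$. Since $G_{ij}\ge c$ on $S\times S$, each support margin increases by at least $c\Lambda/2$. Now use (5). ∎

### D.3 Induction over the ramps

Let $t_k$ be the first time with $g\ge M_k$. We prove that
$$r(t_k)\le2C_1\delta_k,\qquad\text{and}\qquad r\le C_3\delta_k\ \text{ on }[t_{k-1},t_k]\ \text{ for }k\ge2. \tag{20}$$

**Base case.** Both $r(T)$ and $g(T)$ are bounded independently of $U$. Take $U$ large. While $g\le U/2$, Lemma 4(1) inductively keeps $r$ bounded and the support margins on ramp $1$. It brings $r$ down to at most $2C_1\delta_1$ before $g$ reaches $U/2$. If $K/8\ge2RC_1$, the support margins then remain on ramp $1$ while $g<M_1$. So this bound persists until $t_1$.

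**Inductive step.** Let $k\ge2$, $\delta=\delta_k$ and $E=U+\log k$. Whenever $g\ge M_{k-1}$ and $r\le1$, (17) gives $\Lambda\le Ce^{-g}\le Ce^{-U}/k$. For large $U$, all these steps are $k$-small. Put $C_2=2+4RC_1$, and recall that $\delta_{k-1}\le2\delta$. For large $K$, the passage from $t_{k-1}$ to $t_k$ has three phases.

1. *Finishing ramp $k-1$.* While $g\le E-C_2\delta$, the bound $r\le2C_1\delta_{k-1}$ keeps the support margins on ramp $k-1$. Lemma 4(1) in turn preserves this bound. When $g$ first exceeds $E-C_2\delta$, we have $g\le E$ and $r\le4C_1\delta$, and all support margins are at least $E-2C_2\delta$.

2. *Crossing to ramp $k$.* By Lemma 4(2), all support margins have passed $E$ once $g$ has advanced by a further $C\delta$. By (19), $r\le C_3\delta$ and $g\le E+C_3\delta$ up to that time, for some $C_3\ge4C_1$. Taking $K\ge C_3$ ensures $r\le1$ throughout.

3. *Contracting on ramp $k$.* The support margins keep increasing by Lemma 4(2). They remain on ramp $k$ while $g<M_k$ and $r\le C_3\delta$, provided $K/8\ge RC_3$. So Lemma 4(1) applies until $t_k$. During this phase $g$ advances by at least $(K/8-C_3)\delta$, which exceeds $C_3\delta/c$ for large $K$. Hence $r(t_k)\le2C_1\delta$.

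This proves (20), and therefore $r=O(e^{-g})$. Since $r$ is bounded and $\varphi(u)=\Theta(e^{-u})$, (5) gives $\Delta g=\Theta(e^{-g})$. Thus $e^{g(t)}$ has increments $\Theta(1)$, and $e^{g(t)}=\Theta(t)$. It follows that $g(t)=\log t+O(1)$ and $r(t)=O(1/t)$. The bound on the gap follows from (2). ∎

## E Proof of Theorem 3

Write $g_t=g(t)$, $r_t=\|\rho(t)\|$ and $\Lambda_t=\eta\sum_i\varphi(u_i(t))$.

First, $g_t\to\infty$. Otherwise (5) would give $\sum_t\Lambda_t<\infty$, so $w(t)$ would converge. Since $\varphi$ is continuous and positive, $\Lambda_t$ would then have a positive limit, which is a contradiction.

By (4) and $\gamma\|w\|\ge g$,
$$\operatorname{gap}(w(t))\ge\kappa r_t/\|w(t)\|.$$
Suppose that the gaps are summable. Then $r_t=o(g_t)$ and $\sum_tr_t/g_t<\infty$, where the sum starts at a large time.

Non-support vectors contribute $o(\Lambda_t)$ to $\Lambda_t$. In case (a) there are none. In case (b), their margins eventually exceed the smallest support margin by a fixed factor greater than one.

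For $i\in S$, the Lipschitz assumption gives $\varphi(u_i(t))=\varphi(g_t)+O(r_t)$. Let $v$ be the component of $\sum_{i\in S}x_i$ orthogonal to $\hat w$. Then
$$\rho(t+1)-\rho(t)=\frac{\Lambda_t}{|S|}\,v+O(r_t)+o(\Lambda_t).$$
If $v$ were zero, $\sum_{i\in S}G_{ij}$ would be the same for all $j\in S$. Genericity excludes this, because $|S|\ge2$. Hence $\Lambda_t\le C(r_t+r_{t+1})$ for large $t$. By (5),
$$1-\frac{g_t}{g_{t+1}}\le C\Big(\frac{r_t}{g_t}+\frac{r_{t+1}}{g_{t+1}}\Big).$$
The right side is summable, so $\prod_tg_t/g_{t+1}$ has a positive limit. This contradicts $g_t\to\infty$. ∎
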